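# Finite Summaries of Supervised Data: A Pitman–Darmois–Koopman Theorem for Conditional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pitman–Darmois–Koopman theorem identifies exponential families as the models whose data can be compressed into a statistic of fixed dimension. Conjugate learning theory takes this as its criterion of practical learnability. In supervised learning, however, the inputs must be compressed too, and the classical theorem does not say which conditional models allow it. We answer this question for classification and for scalar regression. With finitely many labels, and no regularity assumption on inputs, parameters or encoder, a fixed-capacity summary exists if and only if the parameter set splits into finitely many pieces on each of which the model is a finite lookup table. Consequently, no continuous binary classifier on connected domains that depends on both its input and its parameter has such a summary. A fading-memory language model has one exactly when $n$-gram counts suffice. For analytic regression models with any one-parameter exponential family of labels, we find all models with a summary. They exist exactly when an arc of the graph of the log-partition function is parametrized by exponential polynomials. Of the six families with quadratic variance, the Gaussian, Poisson and gamma pass this test and the other three fail. No link function gives a generalized linear model for counts a fixed-capacity summary.

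## 1. Introduction

Suppose a learner can replace its training set by a fixed number of additive statistics without changing the loss landscape. It can then learn online without forgetting, merge datasets, delete samples exactly, and perform conjugate Bayesian updates. Least squares and $n$-gram models are the familiar examples. This paper determines what other examples there are.

### 1.1 The sufficiency puzzle

For regular i.i.d. models with fixed support, sufficient statistics of bounded dimension exist only in exponential families [2–4]. Qi [1] bases a notion of practical learnability on this theorem. That work models the label given the input by an exponential family, with natural parameter computed by a network. It separately assumes that the feature space is finite.

This reasoning treats one input at a time. Logistic regression is an exponential family at each input, yet its empirical risk contains $\sum_i\log(1+e^{\theta^\top x_i})$, which does not reduce to boundedly many statistics. One might hope to repair this by changing the link, the architecture or the parametrization. We show that no such repair exists.

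### 1.2 The normalization obstacle

The classical argument shows that the log-likelihoods must span a finite-dimensional space. For a single distribution this is easy to arrange, since normalization costs one dimension. A conditional model must be normalized at every input, and all these conditions must hold in the same finite-dimensional space.

Dimension counting does not settle the matter, because a space of dimension $k$ can contain exponentially many different log-likelihoods (Section 6.1). The question is whether it can contain infinitely many.

### 1.3 Toward a classification

We proceed in three steps.

1. **Capacity gives finite rank.** This holds even if the summary is only required to estimate the risk consistently.
2. **Finite rank gives analytic structure.** An arbitrary parameter set can be mapped into finitely many analytic manifolds on which all normalization identities persist.
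3. **Transcendence gives rigidity.** Once their value at one point is fixed, the solutions of these identities form an algebraic set. A transcendental log-partition function prevents them from varying along it.

### 1.4 Main contributions

1. We prove a **finite-state theorem** characterizing all summarizable models with finitely many labels, with an explicit bound on the number of states. For classification, a form of the finiteness assumed in [1] is therefore forced by its sufficiency criterion. (Section 4.1)
2. We deduce an **impossibility result for continuous classifiers** of any architecture, and a **characterization of $n$-gram models**. (Sections 4.2–4.3)
3. We **classify all summarizable analytic regression models** with scalar output, for every log-partition function. (Section 5.1)
4. We obtain a **dichotomy for generating functions**, and determine which ones admit a summarizable generalized linear model. (Section 5.2)

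These results concern retention of the whole risk function. They do not contradict the PAC learnability of logistic regression or of neural networks. They show that sufficiency of bounded dimension cannot be its explanation.

### 1.5 Paper organization

Section 2 collects notation and cited results, and Section 3 defines summarizability. Sections 4 and 5 treat classification and regression. Section 6 gives examples, and Section 7 discusses earlier work. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation

- **Data and model.** A sample is $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. The model $p_\theta(y|x)$ is strictly positive and indexed by $\theta\in\Theta$. Unless stated otherwise, $\mathcal X$ and $\Theta$ are arbitrary nonempty sets.
- **Loss.** We put $\ell_z(\theta)=-\log p_\theta(y|x)$ and fix $\theta_0\in\Theta$. The centered loss and risk are $\bar\ell_z=\ell_z-\ell_z(\theta_0)$ and $\bar{\mathcal R}(\theta,q)=\mathbb E_{Z\sim q}\bar\ell_Z(\theta)$.
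- **Classification.** Here $|\mathcal Y|=K<\infty$.
- **Regression.** Here $\mathcal Y\subseteq\mathbb R$ has at least two points and $p_\theta(y|x)=h(y)\exp\{yf_\theta(x)-\Psi(f_\theta(x))\}$. The log-partition function $\Psi=\Phi^*$ is the conjugate of the generating function $\Phi$. It is analytic and strictly convex on an open interval $I$ containing the values of $f$. Up to a constant, $\ell_z$ is the Fenchel–Young loss of [1].
- **Kernels.** A function of $(x,\theta)$ has *finite rank* if it is a finite sum $\sum_j a_j(x)b_j(\theta)$.
- **Exponential polynomials.** These are the real solutions of homogeneous linear differential equations with constant coefficients. They are spanned by the functions $u^je^{\lambda u}\cos\omega u$ and $u^je^{\lambda u}\sin\omega u$.
- **Capacity.** The *pseudo-dimension* of a class $\mathcal D\subseteq\mathbb R^\Theta$ is the largest $m$ for which some points $\theta_1,\dots,\theta_m$ and thresholds $r_1,\dots,r_m$ admit all $2^m$ patterns $(\mathbf 1\{D(\theta_j)>r_j\})_j$, $D\in\mathcal D$.

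### 2.2 Supporting lemmas

"Definable" refers to the structure $\mathbb R_{\mathrm{an},\exp}$, generated by arithmetic, the exponential and restricted analytic functions.

**Lemma 1 (Tame geometry [16–18]).**

1. Every definable set is a finite disjoint union of analytic cells, which are connected definable analytic submanifolds. A given definable map can be made analytic on each cell. In a definable family of sets, the number of cells is bounded and the cells form finitely many definable families.
2. A definable subset of a cell with empty relative interior has smaller dimension.
3. Definable families of nonempty sets have definable choice functions.
4. Definable families of real functions have finite pseudo-dimension.

**Lemma 2 (Semialgebraic sets [19]).** A semialgebraic set has finitely many connected components, each semialgebraic. Its image under a semialgebraic map is semialgebraic. The points of a finite semialgebraic set defined over a subfield of $\mathbb R$ have coordinates algebraic over that subfield.

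**Lemma 3 (Wronskians and degrees).**

1. Analytic germs $g_0,\dots,g_m$ in several variables are linearly dependent if and only if $\det(\partial^{\alpha_j}g_i)_{0\le i,j\le m}\equiv0$ for all multi-indices with $|\alpha_j|\le j$ [20].
2. A subset of $\mathbb C^n$ defined by polynomials of degree at most $D\ge1$ has at most $D^n$ irreducible components [21].

**Lemma 4 (Maps to curves).**

1. If a smooth irreducible affine complex curve $C$ is neither $\mathbb C$ nor $\mathbb C^*$, then each smooth irreducible curve admits only finitely many nonconstant morphisms to $C$ (de Franchis; see [22]).
2. A nowhere vanishing regular function on a product of two irreducible complex varieties is a product of such functions on the factors (Rosenlicht [23]).

## 3. Summarizability framework

A single real number can encode a whole dataset, so either the encoder or the decoder must be restricted. We restrict only the decoder, and then compare with the classical restriction on the encoder.

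**Definition 1 (Summarizable model).** A model is *summarizable* if there are a class $\mathcal D\subseteq\mathbb R^\Theta$ of finite pseudo-dimension and maps $s^n\mapsto D_{s^n}$ from $\mathcal Z^n$ to $\mathcal D$ with the following property. For every finitely supported distribution $q$ and every $\theta$,
$$D_{s^n}(\theta)\to\bar{\mathcal R}(\theta,q)\quad\text{in probability when }s^n\sim q^{\otimes n}.$$

By Lemma 1, this covers an arbitrary statistic $T(s^n)\in\mathbb R^d$ that is read, together with $\theta$, by a fixed ReLU, sigmoid or attention network. For definable models it also covers distilled datasets of bounded size.

**Definition 2 (Rank and states).** The *rank* of a model is $\dim\operatorname{span}\{\bar\ell_z:z\in\mathcal Z\}$. Two samples have the same *state* on $\Theta'\subseteq\Theta$ if $\ell_z-\ell_{z'}$ is constant on $\Theta'$. The model is *tabular* on $\Theta'$ if it has finitely many states there.

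A tabular model has the form
$$p_\theta(y|x)=c(x,y)\,g_{j(x,y)}(\theta),\qquad j(x,y)\in\{1,\dots,S\}.$$
The parameter enters only through a finite table, and the $S$ counts of $j(x_i,y_i)$ are sufficient. Here a statistic is called *sufficient* if it determines the function $\sum_i\bar\ell_{z_i}$.

**Proposition 5 (Capacity and rank).** A model is summarizable if and only if its rank is finite.

Suppose also that $\mathcal X$ is a connected open subset of a Euclidean space and the losses are $C^1$ in $x$. Then, for classification and regression, finite rank is equivalent to the existence, for some $n$, of a continuous sufficient statistic $\mathcal Z^n\to\mathbb R^d$ with $d<n$.

See Appendix A.1. At finite rank we can write $\bar\ell_z=\langle\tau(z),\eta\rangle$. Then $\sum_i\tau(z_i)$ is sufficient, and the priors proportional to $e^{-\langle\tau,\eta(\theta)\rangle}\pi_0(d\theta)$ form a conjugate family. It remains to determine which conditional models have finite rank.

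## 4. Classification in conjugate learning

Section 4.1 states the general theorem. Sections 4.2 and 4.3 apply it to continuous inputs and to sequences.

### 4.1 The finite-state theorem

**Theorem 6 (Finite-state theorem).** A model with $K$ labels is summarizable if and only if $\Theta$ can be partitioned into finitely many pieces on each of which the model is tabular.

If the rank is $k$, the number of pieces can be bounded in terms of $k$ and $K$ alone, with at most $(K+1)^{2Kk}$ states on each piece.

See Appendix A.2. The partition cannot be omitted: every model with finite $\Theta$ has finite rank, however many states it has. Connectedness removes it.

**Corollary 7 (Connected parameter spaces).** Let $\Theta$ be a connected topological space, and let the probabilities be continuous in $\theta$. Then the model is summarizable if and only if it is tabular on $\Theta$. If $\Theta$ is a connected analytic manifold and the probabilities are analytic in $\theta$, a model of rank $k$ has at most $(K+1)^{2Kk}$ states.

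### 4.2 Continuous classifiers

**Corollary 8 (No summary for continuous classifiers).** Let $\mathcal X$ and $\Theta$ be connected, and let the probabilities be continuous in each variable separately. Then the model is summarizable if and only if
$$p_\theta(y|x)=p_{\theta_0}(y|x)\,g_y(\theta)$$
for some functions $g_y$. If, for some parameter, the vectors $p_\theta(\cdot|x)$ span $\mathbb R^K$ as $x$ varies, this forces the model to be independent of $\theta$.

So a summary exists only when the label counts are already sufficient. The spanning condition holds if, for some parameter, each class receives probability above $1/2$ on some input. For $K=2$ it holds whenever the prediction depends on the input. By Proposition 5, a $C^1$ classifier of this kind that depends on $\theta$ has no continuous sufficient statistic of dimension below the sample size.

### 4.3 Dependent data

Let the inputs be the finite strings $w$ over the vocabulary $\mathcal Y$. A dataset is now a corpus of strings of arbitrary lengths, and a string has loss $-\sum_i\log p_\theta(w_i|w_{<i})$. The model has *fading memory* if, for every $\theta$,
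$$\sup_{u,u',y,\ |w|=m}\bigl|\log p_\theta(y|uw)-\log p_\theta(y|u'w)\bigr|\to0\qquad(m\to\infty).$$

**Corollary 9 (Characterization of $n$-gram models).** Let $\Theta$ be connected, and let the model be continuous in $\theta$ with fading memory. Corpora are summarizable if and only if, for some $m$,
$$p_\theta(y|w)=c(w,y)\,g_{w',y}(\theta),$$
where $w'$ consists of the last $m$ tokens of $w$, or all of $w$ if it is shorter.

Long-range dependence can thus occur only in the factor $c$, which is not trained. Corollaries 7–9 are proved in Appendix A.3.

## 5. Regression in conjugate learning

Least squares has infinitely many states, so the answer for regression must depend on the generating function. Section 5.1 classifies the models, and Section 5.2 the generating functions.

### 5.1 Structure of summarizable models

**Theorem 10 (Structure theorem).** Let $\mathcal X$ and $\Theta$ be connected open subsets of Euclidean spaces. Let $f:\mathcal X\times\Theta\to I$ be analytic and depend on both variables. The model is summarizable if and only if, on some nonempty open product set,
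$$f_\theta(x)=P(u(x,\theta)),\qquad\Psi(f_\theta(x))=Q(u(x,\theta)),$$
where all functions are real and analytic and one of the following holds.

- **Additive case.** $P$ and $Q$ are exponential polynomials, and $u=a(x)+b(\theta)$.
- **Polynomial case.** $P$ and $Q$ are polynomials, and $u$ has finite rank.

See Appendix A.4. The proof uses only the analyticity of $\Psi$. It therefore describes every way in which an analytic function can map an analytic kernel of finite rank, depending on both variables, to another kernel of finite rank. For piecewise analytic networks, the necessary condition applies on each open piece where the output depends on both variables.

### 5.2 Flexible and rigid generating functions

**Definition 3.** The generating function $\Phi$ is *flexible* if an arc of the graph of $\Psi=\Phi^*$ is parametrized by a pair of exponential polynomials. Otherwise it is *rigid*.

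**Theorem 11 (Dichotomy).** Let $\Psi$ be definable. The following are equivalent.

1. $\Phi$ is rigid.
2. For every summarizable regression model on arbitrary sets $\mathcal X$ and $\Theta$, there is a finite partition of $\Theta$ such that only finitely many nonconstant functions $\theta\mapsto f_\theta(x)$ occur on each piece.

**Corollary 12 (Generalized linear models).** Consider $f_\beta(x)=g(\beta_0+\beta^\top x)$, with $x$ and $(\beta_0,\beta)$ ranging over connected open sets. Some nonconstant analytic $g$ makes this model summarizable on some such sets if and only if an arc of the graph of $\Psi$ has a polynomial parametrization. This never holds for integer-valued labels.

Both results are proved in Appendix A.5.

## 6. Worked examples

### 6.1 Tables can be exponentially larger than the rank

Let $\theta\in(0,1)^r$ list the biases of $r$ coins. An input is a list of $K-1$ guesses, each naming a coin and a side. The guesses are tested on fresh tosses until one fails, and the label is the number of successes.

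Every probability is a monomial in the $k=2r$ functions $\theta_i$ and $1-\theta_i$, so the rank is $k$. The label $K-1$ realizes every monomial of degree $K-1$. There are therefore at least $\binom{k+K-2}{K-1}$ states, which is at least $2^{k-1}$ when $K=k$. No bound polynomial in $k$ and $K$ is possible in Theorem 6.

### 6.2 Standard exponential families

In the table, $r>0$ is a fixed shape constant, an integer in the binomial case.

| Family | $\Psi(t)$ | $(P(u),Q(u))$ | Type |
|---|---|---|---|
| Gaussian | $t^2/2$ | $(u,\ u^2/2)$ | flexible, polynomial |
| Inverse Gaussian | $-\sqrt{-2t}$ | $(-u^2/2,\ -u)$ | flexible, polynomial |
| Poisson | $e^t$ | $(u,\ e^u)$ | flexible |
| Gamma | $-r\log(-t)$ | $(-e^u,\ -ru)$ | flexible |
| Borel | inverse of $u-e^u$, $u<0$ | $(u-e^u,\ u)$ | flexible |
| Normal-inverse Gaussian | $-r\sqrt{1-t^2}$ | $(\sin u,\ -r\cos u)$ | flexible |
| Binomial | $r\log(1+e^t)$ | none | rigid |
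| Negative binomial | $-r\log(1-e^t)$ | none | rigid |
| Hyperbolic secant | $-r\log\cos t$ | none | rigid |

For the last three rows, a parametrization would give $1+e^P=e^{Q/r}$, $1-e^P=e^{-Q/r}$ or $\cos P=e^{-Q/r}$ on an interval, and hence on $\mathbb C$. The entire function $P$ would then omit infinitely many values, so it would be constant by Picard's theorem. This settles all six quadratic-variance families [15].

Flexibility can still leave very few models. In the Poisson case, $Q=e^P$ has order at most one, so $P$ is affine. Since $\Psi$ is not algebraic, only the additive case occurs. The summarizable analytic Poisson regressions are therefore the offset models $f_\theta(x)=a(x)+b(\theta)$.

## 7. Related work

### 7.1 Sufficiency

The theorems of Darmois, Koopman and Pitman have versions for continuous statistics [5], non-identically distributed observations [6] and discrete sample spaces [7]. Exponential families of processes are treated in [8]. The conclusion of these theorems is finite rank, which is our starting point. The second part of Proposition 5 is the argument of [5].

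In Bayesian system identification it has long been remarked that few conditional models beyond Gaussian linear regression and finite Markov chains have finite-dimensional statistics [9, 10]. We know of no earlier classification. Theorem 6 makes the remark precise for finite labels, and Theorem 10 identifies the further scalar examples.

Finite rank of a matrix of *probabilities* defines finitary processes [29], which need not have finite-state realizations [30]. Our rank concerns their logarithms.

### 7.2 Conjugate priors and approximate statistics

The conjugate priors of [11] for generalized linear models depend on the design. The conjugate family of [12] for probit regression grows in dimension with the sample. Polynomial statistics [13] approximate the risk, at a dimension that grows with the accuracy. Corollaries 8 and 12 show that, for classes and counts, changing the link cannot remove the need for a growing summary. Inverse Gaussian regression with reciprocal link [14] is a known instance of our polynomial case.

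### 7.3 Unit equations and additive structure

Normalization of a classifier is a unit equation over a field of functions. Lemma 14 adapts the Wronskian method of Bombieri, Mueller and Zannier [24] and of Evertse and Zannier [25], who bound solutions in multiplicative groups of finite rank. We need real exponents, and we use positivity to exclude vanishing subsums.

Theorem 10 parallels Siegel's classification of curves with infinitely many integral points, but allows transcendental curves. Obtaining a group from compositions is in the spirit of Elekes and Rónyai [26]. Exploiting the absence of semialgebraic arcs is familiar from Pila and Wilkie [27]. The last step of the proof is Levi-Civita's functional equation [28].

## 8. Conclusion

Exponential-family labels do not give a supervised model a finite summary. For finite labels, a summary exists exactly for finite unions of tables. For analytic scalar regression, it requires an exponential-polynomial log-partition graph, together with an additive or finite-rank predictor.

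Several questions remain. The bound on the number of pieces is not explicit, and the correct growth of the number of states for fixed $K$ is not determined. We prove that capacity must diverge for non-summarizable models, but give no rate. Vector-valued regression and learning from a single infinite trajectory are not covered.

## A. Appendix

### A.1 Proof of Proposition 5

If the rank is $k<\infty$, take $\mathcal D=\operatorname{span}\{\bar\ell_z\}$, which has pseudo-dimension $k$, and $D_{s^n}=\frac1n\sum_i\bar\ell_{z_i}$. The law of large numbers gives summarizability.

Conversely, suppose the model is summarizable with rank at least $m+1$. Choose $z_0,\dots,z_m$ such that the $m$ differences $\bar\ell_{z_i}-\bar\ell_{z_0}$ are independent. Choose $\theta_1,\dots,\theta_m$ on which they remain independent. As $q$ ranges over distributions on these samples, the vectors $(\bar{\mathcal R}(\theta_j,q))_j$ fill a simplex with interior in $\mathbb R^m$.

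Each point of the simplex is a limit of vectors $(D(\theta_j))_j$ with $D\in\mathcal D$. So every open orthant centered at an interior point contains such a vector, and $\mathcal D$ has pseudo-dimension at least $m$. The rank is therefore finite.

For the second assertion, finite rank gives the statistic $\sum_i\tau(z_i)$. It is continuous, since $\tau(z)$ can be taken to be a finite list of values of $\bar\ell_z$.

Conversely, let $T$ be continuous and sufficient with $d<n$. Let $V'$ be the span of all directional derivatives $\partial_v\bar\ell_{x,y}$ in the input. Suppose $\dim V'\ge n$. For suitable $x_i,y_i,v_i,\theta_j$, the map
$$(\lambda_1,\dots,\lambda_n)\mapsto\Bigl(\sum_i\bar\ell_{x_i+\lambda_iv_i,\,y_i}(\theta_j)\Bigr)_{j\le n}$$
has invertible derivative at $0$, so it is locally injective. It factors through $T$. This gives a continuous injection of an open subset of $\mathbb R^n$ into $\mathbb R^d$, contradicting invariance of domain.

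Hence $\dim V'<n$. Integration along polygonal paths gives $\bar\ell_{x,y}-\bar\ell_{x_0,y}\in V'$ for a fixed $x_0$. The functions $\bar\ell_{x_0,y}$ span at most $K$ dimensions in classification and at most two in regression. ∎

### A.2 Proof of Theorem 6

The first lemma supplies analytic structure.

**Lemma 13.** Let $(E_a)$ be a definable family of subsets of $\mathbb R^k$. There is a number $N$ with the following property. For any set $\mathcal A$ of indices, $\bigcap_{a\in\mathcal A}E_a$ is covered by at most $N$ analytic cells $M$ such that $E_a\cap M$ has nonempty interior in $M$ for every $a\in\mathcal A$.

*Proof.* Begin with the cell $\mathbb R^k$. If a current cell $M$ fails the condition for some $a\in\mathcal A$, replace it by the cells of $E_a\cap M$. The intersection remains covered, and the new cells, if any, have smaller dimension. The process ends after at most $k+1$ rounds.

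By Lemma 1 and induction, the cells in each round belong to finitely many definable families that do not depend on $\mathcal A$. Each cell has a bounded number of successors, which bounds the total. ∎

The second lemma counts the solutions of the normalization identity.

**Lemma 14.** Let $M$ be a connected analytic manifold and $o\in M$. Let $V$ be a real space of analytic functions on $M$ that vanish at $o$, with $\dim V\le k$. At most $(K+1)^{2Kk}$ elements of $V$ occur as exponents in identities
$$\sum_{y=1}^Kc_ye^{v_y}=1,\qquad c_y>0,\quad v_y\in V.\tag{1}$$

*Proof.* We may assume $\dim V=k\ge1$.

*Step 1: reduction to independent terms.* Let $v\ne0$ occur in (1). Merge equal exponents, move any constant term to the right, and rescale. This gives an identity of the same form with distinct nonzero exponents.

For these exponents, the nonnegative coefficient vectors satisfying the identity form a polytope, since evaluation at $o$ shows that they sum to one. Choose a vertex at which the coefficient of $e^v$ is positive. The functions in the support of a vertex are linearly independent.

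Thus $v$ is the first entry of a tuple $(v_1,\dots,v_m)$, with $2\le m\le K$, for which the $e^{v_i}$ are independent and $\sum_ic_ie^{v_i}=1$ with all $c_i>0$. Call such a tuple *basic*.

*Step 2: an algebraic set.* Let $W\subseteq(V\otimes\mathbb C)^m\cong\mathbb C^{mk}$ consist of the tuples for which $1,e^{v_1},\dots,e^{v_m}$ are linearly dependent. Apply Lemma 3 in coordinates near $o$, with $v_0=0$.

At any fixed point, $e^{-v_i}\partial^{\alpha_j}e^{v_i}$ is a polynomial of degree at most $j$ in the coordinates of $v_i$. So $W$ is defined by polynomials of degree at most $\binom{m+1}2$. It has at most $\binom{m+1}2^{mk}$ isolated points.

*Step 3: independence of exponentials.* We use the following classical fact. If $g_1,\dots,g_r$ are rational functions on an irreducible complex curve with nonconstant pairwise differences, then the $e^{g_i}$ are linearly independent over the rational functions.

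To see this, divide a shortest relation by its first term, obtaining $1+\sum_{i>1}\rho_ie^{g_i-g_1}=0$. Differentiation gives a shorter relation, which must be trivial. Hence $d\rho_i/\rho_i=-d(g_i-g_1)$. On the smooth projective model, the left side has only simple poles, while the right side has a pole of order at least two. This is impossible.

*Step 4: basic tuples are isolated in $W$.* Otherwise some irreducible algebraic curve $\mathcal C\subseteq W$ passes through a basic tuple $\bar v$.

Since $v_i(o)=0$, the Taylor coefficients of $e^{v_i}$ at $o$ are polynomials in the coordinates of $v_i$. By independence, some $m\times m$ minor of these coefficients is nonzero at $\bar v$. Where this minor is nonzero on $\mathcal C$, Cramer's rule gives regular functions $c_i$ such that
$$\sum_ic_ie^{v_i(\xi)}=1\quad\text{for all }\xi\in M.\tag{2}$$

Let $J\neq\emptyset$ be the set of indices $i$ for which $v_i$ varies along $\mathcal C$. Finitely many nonzero analytic functions on $M$ have a common point where none vanishes. We can therefore fix $\xi$ so that $v_i(\xi)$ is a nonconstant function on $\mathcal C$ for every $i\in J$.

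Group the terms of (2) by their exponents modulo constants. By Step 3, every group with nonconstant exponent sums to zero. Hence $\sum_{i\in J}c_ie^{v_i(\xi)}=0$. At $\bar v$ every term of this sum is positive, a contradiction.

Including $v=0$, the number of exponents is at most
$$1+\sum_{m=2}^K\binom{m+1}2^{mk}\le K\Bigl(\frac{(K+1)^2}2\Bigr)^{Kk}\le(K+1)^{2Kk}.\qquad∎$$

**Proof of the theorem.** Suppose the rank is $k$, and let $\eta=(\eta_1,\dots,\eta_k)$ be a basis of the span of the centered losses. Then
$$p_\theta(y|x)=c_{xy}e^{\langle t_{xy},\eta(\theta)\rangle},\qquad c_{xy}>0.$$
The image $\eta(\Theta)$ lies in each of the sets
$$E_x=\Bigl\{\xi\in\mathbb R^k:\sum_yc_{xy}e^{\langle t_{xy},\xi\rangle}=1\Bigr\}.$$
These sets belong to a definable family depending only on $k$ and $K$.

Lemma 13 covers $\eta(\Theta)$ by boundedly many cells $M$. Each normalization identity holds on an open subset of $M$, hence on all of $M$ by analyticity. Fix $o\in M$ and apply Lemma 14 to the functions $\xi\mapsto\langle t,\xi-o\rangle$ on $M$. The model has at most $(K+1)^{2Kk}$ states on $\eta^{-1}(M)$. Removing overlaps gives the partition.

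Conversely, suppose the model is tabular on finitely many pieces $\Theta_i$, with table entries $g_{ij}$. Every loss lies in the span of the functions $\mathbf 1_{\Theta_i}$ and $\mathbf 1_{\Theta_i}\log g_{ij}$, so the rank is finite. Proposition 5 completes the proof. ∎

### A.3 Proofs of Corollaries 7–9

**Corollary 7.** Take the partition from Theorem 6. Call two samples equivalent if they have the same state on every piece. There are finitely many classes. For equivalent samples, $\ell_z-\ell_{z'}$ is continuous and takes finitely many values, so it is constant on $\Theta$. The converse is part of Theorem 6. In the analytic case, apply Lemma 14 with $M=\Theta$ and $o=\theta_0$. ∎

**Corollary 8.** If the model is summarizable, Corollary 7 shows that the continuous function $x\mapsto\bar\ell_{x,y}(\theta)$ takes finitely many values. It is therefore constant, which gives the factorization. Conversely, the factorization gives rank at most $K$.

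For the last claim, take $\theta_0$ to be a parameter whose predictions span $\mathbb R^K$. Normalization gives $\sum_yp_{\theta_0}(y|x)(g_y(\theta)-1)=0$ for all $x$. Hence $g_y\equiv1$. ∎

**Corollary 9.** String losses are sums of token losses, and token losses are differences of string losses. The two ranks therefore agree. The first assertion of Proposition 5 holds, with the same proof, for any family of losses.

If the rank is finite, Corollary 7 leaves finitely many functions $\bar\ell_{w,y}$. Choose $\delta>0$ and finitely many parameters such that any two distinct functions among these differ by at least $\delta$ at one of the parameters. Apply fading memory at these parameters and at $\theta_0$. For large $m$, the state of $(w,y)$ then depends only on $y$ and the last $m$ tokens of $w$. This gives the factorization. Conversely, the factorization gives finite rank. ∎

### A.4 Proof of Theorem 10

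There are at least two labels, so the model has finite rank exactly when both kernels $f$ and $\Psi(f)$ do.

Each of the two stated forms gives finite rank on an open product set. All sufficiently large minors of the two kernels then vanish on an open set, and by analyticity they vanish everywhere. This proves sufficiency.

For necessity, put $\Gamma(t)=(t,\Psi(t))$ and write
$$\Gamma(f_\theta(x))=\sum_{j=1}^rA_j(x)B_j(\theta),\qquad B_j(\theta)\in\mathbb R^2.\tag{3}$$
Here the $A_j$ form a basis of the span of the functions $f_\theta$ and $\Psi\circ f_\theta$. Each $B_j$ is a linear combination of values of the left side at finitely many inputs. Thus $A$ and $B$ are analytic.

#### Case I: $\Psi$ is algebraic

Let $X$ and $T$ be the complex Zariski closures of the images of $A$ and $B$. They are irreducible, because $A$ and $B$ are analytic on connected domains. By (3) and Zariski density, a bilinear map sends $X\times T$ dominantly to the irreducible plane curve containing the graph of $\Psi$.

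Replace $X$ and $T$ by smooth affine dense open subsets. Their product is normal, so the map lifts to a morphism $F:X\times T\to C$, where $C$ is the normalization of the plane curve. The map $F$ depends on both variables.

Choose $\tau_1$ with $F(\cdot,\tau_1)$ nonconstant, and $\tau_2$ with $F(\cdot,\tau_2)\ne F(\cdot,\tau_1)$. Take an irreducible curve in $T$ through both points. For $\xi$ in a dense open subset of $X$, the map $F(\xi,\cdot)$ is nonconstant on the normalization of this curve. These maps are infinite in number, because $F(\xi,\tau_1)$ takes infinitely many values. By Lemma 4, $C$ is $\mathbb C$ or $\mathbb C^*$.

Complex conjugation acts on $C$. It fixes the points $F(A(x),B(\theta))$, since the normalization map is injective outside a finite set. In a suitable coordinate $w$, its fixed locus is $\mathbb R$ when $C=\mathbb C$. When $C=\mathbb C^*$, it is $\mathbb R^*$ or the unit circle.

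- If $C=\mathbb C$, the normalization map is a pair $(P,Q)$ of real polynomials. Regular functions on a product of affine varieties have finite rank. So $u=F(A(x),B(\theta))$ gives the polynomial case.
- If $C=\mathbb C^*$, the normalization map is a pair of Laurent polynomials. Lemma 4 gives $F(\xi,\tau)=F(\xi,\tau_0)F(\xi_0,\tau)/F(\xi_0,\tau_0)$. Take $\xi_0,\tau_0$ in the images of $A,B$. Then locally $w=\pm e^u$ or $w=e^{iu}$, with real $u=a(x)+b(\theta)$. This is the additive case.

#### Case II: $\Psi$ is not algebraic

The key fact is that, within an algebraic family, a parametrization of the graph is locally determined by its value at one point.

**Lemma 15.** Fix $t_0\in I$ and put $(g_1,g_2)=\Gamma(t_0)$. For $i=1,2$, let $H_i(\zeta,v,g)$ be a real polynomial in $(\zeta,g)$ whose coefficients are analytic in $v$ near $v_0$. Let $Y$ be the set of real vectors $\zeta$ such that:

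- $g_i$ is a simple root of $H_i(\zeta,v_0,\cdot)$ for $i=1,2$;
- the analytic germs $G_i(\zeta,\cdot)$ at $v_0$ that continue these roots satisfy $G_2=\Psi(G_1)$.

Then $Y$ is semialgebraic. It is defined over the field generated by $t_0$, the derivatives $\Psi^{(j)}(t_0)$ for $j\ge0$, and the Taylor coefficients of the $H_i$ at $v_0$. Moreover, the pair of germs $G(\zeta,\cdot)$ is locally constant as a function of $\zeta\in Y$.

*Proof.* By implicit differentiation, the Taylor coefficients of $G_i(\zeta,\cdot)$ are rational in $\zeta$, with denominators that are powers of $\partial_gH_i(\zeta,v_0,g_i)$. The constant term of $G_1$ is the fixed number $t_0$. So each Taylor coefficient of $G_2-\Psi(G_1)$ is a polynomial in these rational functions, over the stated field. By Hilbert's basis theorem, finitely many of the resulting equations suffice. This proves the first two claims.

Fix $\zeta_0\in Y$. The implicit function theorem defines $G_i$ on a product of balls $U\times U'$ around $(\zeta_0,v_0)$, as the unique root of $H_i$ in a fixed small interval. For each $v\in U'$, the map $G(\cdot,v)$ is thus continuous and semialgebraic. For $\zeta\in Y\cap U$, the identity $G_2=\Psi(G_1)$ holds on all of $U'$ by analyticity.

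Let $Y_0$ be the component of $Y\cap U$ containing $\zeta_0$. By Lemma 2, it is a semialgebraic neighborhood of $\zeta_0$ in $Y$. Its image under $G(\cdot,v)$ is a connected semialgebraic subset of the graph of $\Psi$. If this image were an arc, $\Psi$ would be algebraic. So it is a single point for every $v\in U'$. ∎

*Step 1: reduction to two scalar variables.* Choose $(x_0,\theta_0)$ at which both $\nabla_xf$ and $\nabla_\theta f$ are nonzero. Put
$$o=f_{\theta_0}(x_0),\qquad s(x)=f_{\theta_0}(x),\qquad t(\theta)=f_\theta(x_0).$$

For a fixed $\theta$, apply Lemma 15 with $v=x$, $v_0=x_0$, $t_0=t(\theta)$ and $H_i=g-\sum_jA_j(x)\zeta_{ji}$. The $A_j$ are independent as germs, so every point of $Y$ is isolated. Hence $Y$ is finite, and by (3) it contains $B(\theta)$.

Let $\mathbb k$ be the countable field generated by the Taylor coefficients of the $A_j$ at $x_0$. By Lemma 2, the numbers $B_{ji}(\theta)$ are algebraic over the field generated by $\mathbb k$, $t(\theta)$ and all $\Psi^{(l)}(t(\theta))$.

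The ring of analytic functions on $\Theta$ generated over $\mathbb k$ by $t$, the $\Psi^{(l)}\circ t$ and the $B_{ji}$ is countable. Choose $\theta$ at which none of its nonzero elements vanishes. Evaluation at this $\theta$ is injective on the ring, so the algebraic relations hold identically. Each function $B_{ji}$ is therefore algebraic over
$$\mathbb F=\mathbb R\bigl(t,\Psi(t),\Psi'(t),\dots\bigr).$$
Differentiating its minimal polynomial gives $dB_{ji}\wedge dt=0$. Near $\theta_0$ we can thus write $B=\tilde B(t)$, with $\tilde B$ analytic and its components algebraic over $\mathbb F$.

Exchanging the roles of $x$ and $\theta$ shows that, near $x_0$, $f$ depends on $x$ only through $s$. So $f=\phi(s,t)$ for an analytic $\phi$ satisfying
$$\phi(s,o)=s,\qquad\phi(o,t)=t,\qquad\Gamma(\phi(s,t))=\sum_j\tilde A_j(s)\tilde B_j(t).\tag{4}$$

*Step 2: compositions lie in an algebraic family.* Put $w=(s',s)$ and
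$$L(w,t)=\phi\bigl(s',\phi(s,t)\bigr).$$
Let $\mathbb E$ be the fraction field of the ring of analytic germs at $(o,o,o)$ of the form $\sum_i\mu_i(w)\nu_i(t)$. It is closed under $\partial_t$, and by (4) it contains $\phi(s,t)$ and $\Psi(\phi(s,t))$. It then contains every $\Psi^{(l)}(\phi(s,t))$, because
$$\Psi^{(l+1)}(\phi)=\partial_t\bigl[\Psi^{(l)}(\phi)\bigr]\big/\partial_t\phi.$$

Substitution of the submersion $\phi$ is injective on germs of one variable. By Step 1, the components of $\tilde B_j(\phi(s,t))$ are therefore algebraic over $\mathbb E$. So are both components of
$$\Gamma(L)=\sum_j\tilde A_j(s')\tilde B_j(\phi(s,t)).$$

Take their minimal polynomials and clear denominators. Collect the functions of $w$ appearing in the coefficients into a vector $\zeta(w)$. The two polynomials then have the form $H_i(\zeta(w),t,g)$ used in Lemma 15. By minimality, the components of $\Gamma(L(w_1,t_1))$ are simple roots for all $(w_1,t_1)$ in a dense open subset of a small box around $(o,o,o)$.

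*Step 3: rigidity of compositions.* Fix such a point, and apply Lemma 15 with $v_0=t_1$ and $t_0=L(w_1,t_1)$. Since $\partial_{s'}L\ne0$, the set $\{w:L(w,t_1)=t_0\}$ is a smooth curve near $w_1$.

Along this curve $\zeta(w)\in Y$ and $G_1(\zeta(w),\cdot)=L(w,\cdot)$. So the whole function $L(w,\cdot)$ stays fixed along it, which gives
$$d_wL(w_1,t)\wedge d_wL(w_1,t_1)=0\quad\text{for all }t.$$
By continuity this holds for every $(w_1,t_1)$ in the box.

Take $w_1=(s,o)$ and $t_1=o$. Writing $\phi_1,\phi_2$ for the partial derivatives and using (4), we obtain
$$\phi_1(s,t)\,\phi_2(s,o)=\phi_2(s,t)\,\phi_1(o,t).$$
Define local coordinates $\alpha(s)$ and $\beta(t)$, vanishing at $o$, by $\alpha'=1/\phi_2(s,o)$ and $\beta'=1/\phi_1(o,t)$. The identity becomes $\partial_\alpha\phi=\partial_\beta\phi$. Hence $\phi=P(\alpha+\beta)$ for some analytic $P$.

*Step 4: exponential polynomials.* Put $Q=\Psi\circ P$. By (4), $P(\alpha+\beta)$ and $Q(\alpha+\beta)$ have finite rank. Differentiating repeatedly in $\alpha$ at $0$ shows that all derivatives of $P$ and $Q$ lie in one finite-dimensional space. Each of $P$ and $Q$ therefore satisfies a homogeneous linear differential equation with constant coefficients. This is the additive case. ∎

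### A.5 Proofs of Theorem 11 and Corollary 12

**Theorem 11.** If $\Phi$ is flexible, take $f_\theta(x)=P(x+\theta)$ on small intervals where $P$ is strictly monotone. This model is summarizable. On any set of at least two parameters it yields infinitely many nonconstant functions, so statement 2 fails.

Now let $\Phi$ be rigid and the model summarizable. Let $\eta$ be a basis of the span of the functions $\theta\mapsto f_\theta(x)$ and $\theta\mapsto\Psi(f_\theta(x))$. Each input gives vectors $t,t'$ such that $f_\theta(x)=\langle t,\eta(\theta)\rangle$ and $\eta(\Theta)$ lies in
$$E_{t,t'}=\{\xi:\langle t,\xi\rangle\in I,\ \langle t',\xi\rangle=\Psi(\langle t,\xi\rangle)\}.$$
Cover $\eta(\Theta)$ by the cells of Lemma 13, and fix one cell $M$. Project $t$ and $t'$ onto the linear span of $M$, so that distinct vectors give distinct functions on $M$.

Let $S$ be the set of all pairs in this span for which $\langle t,\cdot\rangle$ is nonconstant on $M$ and $E_{t,t'}\cap M$ has nonempty interior in $M$. This set is definable. It suffices to show that only finitely many $t$ occur in it.

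Suppose infinitely many occur. Lemma 1 gives an analytic arc $x\mapsto(t(x),t'(x))$ in $S$ with $t$ nonconstant. It also gives, on a subarc, a continuous choice of center and radius of a relatively open ball of $M$ inside $E_{t(x),t'(x)}$. After shortening the arc, one connected coordinate patch of $M$ lies in all these balls.

On the product of the arc and this patch, $\langle t(x),\xi\rangle$ is an analytic regression model of finite rank that depends on both variables. Theorem 10 then makes $\Phi$ flexible, a contradiction. ∎

**Corollary 12.** Given a polynomial parametrization $(P,Q)$, take $g=P$.

Conversely, apply Theorem 10. In the additive case, the line spanned by the parameter gradient of $f$ does not depend on $x$. Here that gradient is generically a nonzero multiple of $(1,x)$. So the polynomial case must hold.

Finally, a polynomial parametrization makes $\Psi$, and hence $\Psi'$, algebraic. For integer labels, $e^\Psi$ extends to a holomorphic $2\pi i$-periodic function on the strip $I+i\mathbb R$. Its logarithmic derivative $\Psi'$ is nonconstant and periodic, so it is not algebraic. ∎

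## References

[1] B. Qi. Conjugate learning theory: uncovering the mechanisms of trainability and generalization in deep neural networks. arXiv:2602.16177, 2026.

[2] G. Darmois. Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris* 200, 1935.

[3] B. O. Koopman. On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39, 1936.

[4] E. J. G. Pitman. Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.* 32, 1936.

[5] O. Barndorff-Nielsen, K. Pedersen. Sufficient data reduction and exponential families. *Math. Scand.* 22, 1968.

[6] E. W. Barankin, A. P. Maitra. Generalization of the Fisher–Darmois–Koopman–Pitman theorem on sufficient statistics. *Sankhyā A* 25, 1963.

[7] E. B. Andersen. Sufficiency and exponential families for discrete sample spaces. *J. Amer. Statist. Assoc.* 65, 1970.

[8] U. Küchler, M. Sørensen. *Exponential Families of Stochastic Processes*. Springer, 1997.

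[9] V. Peterka. Bayesian approach to system identification. In *Trends and Progress in System Identification*. Pergamon, 1981.

[10] M. Kárný et al. *Optimized Bayesian Dynamic Advising*. Springer, 2006.

[11] M.-H. Chen, J. G. Ibrahim. Conjugate priors for generalized linear models. *Statist. Sinica* 13, 2003.

[12] D. Durante. Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika* 106, 2019.

[13] J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.

[14] G. A. Whitmore. A regression method for censored inverse-Gaussian data. *Canad. J. Statist.* 11, 1983.

[15] C. N. Morris. Natural exponential families with quadratic variance functions. *Ann. Statist.* 10, 1982.

[16] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

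[17] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

[18] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.

[19] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[20] A. Bostan, P. Dumas. Wronskians and linear independence. *Amer. Math. Monthly* 117, 2010.

[21] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[22] Y. Imayoshi. Generalizations of de Franchis theorem. *Duke Math. J.* 50, 1983.

[23] M. Rosenlicht. Toroidal algebraic groups. *Proc. Amer. Math. Soc.* 12, 1961.

[24] E. Bombieri, J. Mueller, U. Zannier. Equations in one variable over function fields. *Acta Arith.* 99, 2001.

[25] J.-H. Evertse, U. Zannier. Linear equations with unknowns from a multiplicative group in a function field. *Acta Arith.* 133, 2008.

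[26] G. Elekes, L. Rónyai. A combinatorial problem on polynomials and rational functions. *J. Combin. Theory Ser. A* 89, 2000.

[27] J. Pila, A. J. Wilkie. The rational points of a definable set. *Duke Math. J.* 133, 2006.

[28] T. Levi-Civita. Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. *Rend. Accad. Lincei* 22, 1913.

[29] A. Schönhuth. Generic identification of binary-valued hidden Markov processes. arXiv:1101.3712, 2011.

[30] M. Fanizza, J. Lumbreras, A. Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225, 2022.
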